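\documentclass[envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,bm}
\numberwithin{equation}{section}
\newtheorem{exam}{Example}[section]
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\SOL}{\mathrm{SOL}}

\begin{document}

\title{Uniform error bounds for generalized tensor equations with a randomly perturbed leading tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Uniform error bounds for generalized tensor equations}
\institute{}
\maketitle

\begin{abstract}
A point may satisfy a system of generalized tensor equations (GTEs) of order $m$ and dimension $n$ to about $(m-1)^n$ digits and still be far from every solution. We show that a small random perturbation of the leading tensor removes this phenomenon for all lower-order terms at once, even when they are chosen after the perturbation. Let $N=n\binom{n+m-2}{m-2}$ be the number of lower-order coefficients. With high probability, for normalized data, a residual of $(\eta/L)^{N+1}$ guarantees a complex solution within distance $\eta$. Here $\log L$ is polynomial in $N$ and logarithmic in the inverse size of the perturbation. The same holds for real solutions away from at most $N$ exceptional points, and without exception for injective systems. Hence polynomially many digits suffice, even at singular solutions. We also obtain local H\"older error bounds with exponent $1/(N+1)$, with the corresponding $N$, for all systems of polynomial equations and inequalities of a common degree with generic leading forms. For fixed $m\ge4$, the order $n^{-(m-1)}$ of the exponent for GTEs cannot be improved for any leading tensor.
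\keywords{Generalized tensor equations \and Error bound \and {\L}ojasiewicz inequality \and ${\rm Z}^+$-tensor \and Smoothed analysis}
\end{abstract}

\section{Introduction}\label{Intro}

Let $m\ge3$ and let $\A=(a_{i_1i_2\cdots i_m})$ be a real tensor of order $m$ and dimension $n$. It defines a homogeneous map by
\begin{equation}\label{Ax}
(\A x^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.
\end{equation}
Extending the tensor equations $\A x^{m-1}=b$ of \cite{DW16}, Yan, Ling, Ling and He \cite{YLLH} studied the generalized tensor equations (GTEs)
\begin{equation}\label{GTE}
F(x):=\A x^{m-1}+g(x)={\bm 0},\qquad g(x)=\A_2x^{m-2}+\cdots+\A_{m-1}x-b .
\end{equation}
Their existence theorem involves the leading tensor only: if $\A$ is a ${\rm Z}^+$-tensor, then \eqref{GTE} has a real solution for every $g$. Their error bounds, which support a Levenberg--Marquardt algorithm with the stopping rule $\|F(x)\|\le{\rm Tol}$, need assumptions on the whole system, and these force the Jacobian to be nonsingular at the solutions concerned. It is natural to ask whether the leading tensor alone can also control the distance from an approximate solution to an exact one.

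The general theory gives a discouraging answer. Put $d=m-1$. Polynomial systems satisfy H\"older error bounds, but the known exponents are exponentially small in $n$, over $\CC$ \cite{JKS92} and over $\R$ \cite{BM22,DK05,Kol99,LMNP}. The closest earlier result under a generic condition at infinity is due to Dinh, Ha and Pham \cite{DHP14}. For $p\le n$ inequalities it gives a global error bound with exponent $1/(d(12d-3)^{n+p-1})$. The exponential loss does occur for the unit tensor, where a residual of $4^{-d^n}$ is compatible with an error of $1/4$ (Example \ref{chain}). Smoothed analysis \cite{BC11,BCL06} avoids such systems by perturbing all the coefficients, which makes all solutions nonsingular. That approach is unavailable when $g$ is chosen after $\A$, since $g$ can then create highly singular solutions.

In this paper, we show that randomness in $\A$ alone nevertheless reduces the required precision from exponential to polynomial. Let
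$$N=n\binom{n+m-2}{m-2}$$
be the number of coefficients of the polynomial map $g$. We call $g$ {\it normalized} if these coefficients have modulus at most one. This can always be arranged without changing $\A$, by passing to
\begin{equation}\label{scale}
F_R(x)=R^{-d}F(Rx)\qquad\text{with $R$ large}.
\end{equation}
Write $s(x)$ for the least singular value of $F'(x)$.

\begin{theorem}\label{main}
Let $0<\sigma,\delta<1$, and let the entries of $\A$ be independent real random variables with densities bounded by $1/\sigma$. Put $L=\exp(cN^6)/(\sigma\delta)$, where $c$ is a sufficiently large absolute constant. With probability at least $1-\delta$, the following holds for both $\K=\R$ and $\K=\CC$. For every normalized $g$ with coefficients in $\K$, there is a nonempty set $E\subset\K^n$ of at most $N$ points with these properties.
\begin{itemize}
\item[{\rm(i)}] For all $x\in\K^n$ with $\|x\|\le1$,
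$$\|F(x)\|+s(x)\ge\big(\dist(x,E)/L\big)^N.$$
\item[{\rm(ii)}] If $x\in\K^n$, $\|x\|\le1/2$, $0<\eta\le1/2$ and
$$\|F(x)\|\le(\eta/L)^{N+1},$$
then $x$ is within distance $\eta$ of a solution in $\K^n$ or of a point of $E$.
\item[{\rm(iii)}] If $\K=\CC$, or if $\K=\R$ and $F$ is injective, then every $x$ as in {\rm(ii)} is within distance $\eta$ of a solution in $\K^n$.
\end{itemize}
\end{theorem}

For example, $\A$ may be any fixed tensor whose entries are perturbed uniformly in intervals of length $\sigma$. The number of digits required in (ii) is
$$O\big(N^7+N\log(1/(\sigma\delta\eta))\big),$$
which remains polynomial when $\sigma$ is exponentially small. This conclusion needs the uniform bound on $L$ as well as the exponent.

Two further results complete the picture. First, for all $\A$ outside an algebraic hypersurface and for every $g$, a local error bound with exponent $1/(N+1)$ holds at every real solution. It is global when $\A$ is a ${\rm Z}^+$-tensor, and the local bound extends to any number of equations and inequalities. Second, if $m\ge4$ and $n\ge d$, then every leading tensor admits lower-order terms for which no exponent larger than $(d/n)^d$ is possible. Since $N\sim n^d/(d-1)!$, the exponent in Theorem \ref{main} is optimal up to a factor depending only on $m$. So is the size of $E$.

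The proof has two steps. We first show that, at approximate singular solutions, each monomial of degree $d$ acts like a polynomial of lower degree. This is a quantitative relative of Teissier's idealistic Bertini theorem \cite{Tei77}, in the spirit of Yomdin's quantitative Sard theory \cite{YC04}. We then use these relations to build $N\times N$ multiplication matrices, as in the eigenvalue method for polynomial systems \cite{MS95}. The coordinates of approximate singular solutions turn out to be approximate eigenvalues of these matrices, which explains both the number $N$ and the exponent. The principle that genericity bounds degeneracy by a count of parameters is familiar from generic projections \cite{BE10,Mat73}.

Section \ref{Prelim} introduces tame tensors and collects the tools. Section \ref{Tame} proves that random tensors are tame. Section \ref{Err} derives the error bounds, including Theorem \ref{main}. Section \ref{Sharp} treats sharpness, and Section \ref{Concl} contains some final remarks.

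\medskip
\noindent{\bf Notation}. The proofs work for any number $p\ge1$ of equations, so from now on the index $i$ in \eqref{Ax} runs over $[p]=\{1,\ldots,p\}$. GTEs are the case $p=n$. We fix $\K\in\{\R,\CC\}$; the tensor $\A$ is always real. Let $\mathcal G$ be the space of polynomial maps $\K^n\to\K^p$ of degree at most $d-1$. It has the basis $x^\alpha e_i$ with $|\alpha|\le d-1$ and $i\in[p]$, and dimension
$$N=p\binom{n+d-1}{d-1}\ge\max\{n+p,d\}.$$
The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or of a coefficient vector, and the operator norm of a matrix. Products $\lambda^\top y$ involve no conjugation. We write $\SOL$ for the zero set of $F$ in $\K^n$, and
$$s(x)=\min_{\|\lambda\|=1}\|\lambda^\top F'(x)\|,\qquad
h(x,\lambda)=\big(\|F(x)\|^2+\|\lambda^\top F'(x)\|^2\big)^{1/2}.$$
A solution is {\it singular} if $s(x)=0$. Finally,
$$Z=\{(x,\lambda)\in\K^n\times\K^p:\|x\|\le1,\ \|\lambda\|=1\},$$
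and $c$ denotes positive absolute constants, which may change from line to line.

\section{Preliminaries}\label{Prelim}

We begin with the class of tensors used in \cite{YLLH}, and with the example that we need to exclude.

\begin{definition}[\cite{YLLH}]
For $p=n$, the tensor $\A$ is a ${\rm Z}^+$-tensor if $\A x^d+tx\ne{\bm 0}$ for all real $x\ne{\bm 0}$ and all $t\ge0$.
\end{definition}

By compactness of the unit sphere, the ${\rm Z}^+$-tensors form an open set. Statements about generic tensors therefore apply to almost all of them.

\begin{exam}\label{chain}
The following system is classical, cf. \cite{Kol99}:
$$F(x)=(x_1^d-x_2,\ \ldots,\ x_{n-1}^d-x_n,\ x_n^d)^\top.$$
Its only solution is ${\bm 0}$, and the residual at $(t,t^d,\ldots,t^{d^{n-1}})^\top$ is $|t|^{d^n}$. The leading tensor is the unit tensor. For even $m$ this is a ${\rm Z}^+$-tensor and $F$ is injective on $\R^n$, so neither property prevents the exponential loss.
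\end{exam}

We now introduce the condition on the leading tensor that does prevent it.

\begin{definition}\label{deftame}
Let $\kappa\ge1$. We say that $\A$ is $\kappa$-{\it tame} over $\K$ if, for every normalized $g\in\mathcal G$ and every monomial map $v(x)=x^\alpha e_i$ with $|\alpha|=d$, there exists $u\in\mathcal G$ such that
\begin{equation}\label{tame}
\|u\|\le\kappa\quad\text{and}\quad
\big|\lambda^\top(v(x)-u(x))\big|\le\kappa\,h(x,\lambda)\quad\forall\,(x,\lambda)\in Z.
\end{equation}
We say that $\A$ is {\it tame} if it is $\kappa$-tame for some $\kappa$.
\end{definition}

We use standard facts on semialgebraic sets from \cite{BCR98}, and the following case of effective quantifier elimination. Its bound does not depend on the coefficients of the polynomials.

\begin{theorem}[Renegar \cite{Ren92}]\label{QE}
Let a subset of $\R$ or $\R^2$ be defined by a prenex formula with three blocks of quantified real variables, of sizes $\nu_1,\nu_2,\nu_3\ge1$. Suppose that the formula involves at most $M$ real polynomials, each of degree at most $M$, where $M\ge2$. Then the set has a quantifier-free description in which the number and the degrees of the polynomials are at most $M^{c\nu_1\nu_2\nu_3}$.
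\end{theorem}

If such a set is the graph of a function, then it has empty interior. The product of the nonzero polynomials in its description must then vanish on it.

The next lemma bounds the relative rate of change of an algebraic function, however small the function is. It rests on a classical estimate for multivalent functions without zeros, cf. \cite{Hay94}.

\begin{lemma}\label{logder}
Let $\varphi$ be real analytic on an open set $\Omega\subset\R$. Suppose that $P(t,\varphi(t))=0$ on $\Omega$, where $P\in\R[t,y]$ is nonzero and has degree at most $D$. Then, for every $\Lambda>0$, the set
$$\{t\in\Omega:|\dot\varphi(t)|>\Lambda|\varphi(t)|\}$$
has Lebesgue measure at most $cD^3/\Lambda$.
\end{lemma}

\begin{proof}
We may discard the components of $\Omega$ on which $\varphi$ is constant. On each remaining component, $\varphi$ annihilates an irreducible factor of $P$ that involves both variables. So we may assume that $P$ is a product of distinct factors of this kind. Then $P(t,0)\,{\rm Res}_y(P,\partial_yP)$ is a nonzero polynomial in $t$. Its set $\Sigma$ of complex roots has at most $D^2$ elements.

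Let $t_0\in\Omega$, and suppose that the complex disc $|t-t_0|<r$ misses $\Sigma$. Over this disc the curve $P=0$ is an unramified covering that avoids $y=0$. Hence the germ of $\varphi$ at $t_0$ extends holomorphically to the disc, without zeros. The extension takes each value $y_0$ at most $D$ times, because $P(\cdot,y_0)\not\equiv0$.

Consequently, the image of a holomorphic logarithm of $\varphi$ meets each coset of $2\pi{\rm i}\mathbb Z$ in at most $D$ points. It therefore contains no disc of radius greater than $\pi D$. Bloch's theorem \cite[Chapter XII]{Con78} now gives
$$r\,|\dot\varphi(t_0)/\varphi(t_0)|\le cD.$$
Thus the set in question lies within distance $cD/\Lambda$ of $\Sigma$, and the result follows.
\qed\end{proof}

\section{Tameness of random leading tensors}\label{Tame}

In this section, we estimate the probability that \eqref{tame} fails. The idea is to vary one entry of $\A$, select a witness to the failure for each value of that entry, and differentiate the witness. The derivative of its lower-order terms supplies the very map $u$ that the witness was supposed to rule out.

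\begin{proposition}\label{line}
Fix $\A$, a monomial map $v$ of degree $d$, and $\kappa\ge1$. Let $J$ be the set of $t\in\R$ for which there is a normalized $g\in\mathcal G$ such that the map
$$F_t(x)=\A x^d+tv(x)+g(x)$$
admits no $u\in\mathcal G$ satisfying \eqref{tame}. Then $J$ has measure at most $\exp(cN^6)/\kappa$, and it is a union of at most $\exp(cN^6)$ points and intervals.
\end{proposition}

\begin{proof}
We identify $\CC$ with $\R^2$ and proceed in three steps.

{\bf Step 1: finite witnesses.} Put $k=2N+1$. Let $X$ be the set of tuples
$$\xi=(g,x_1,\lambda_1,\ldots,x_k,\lambda_k)$$
with $g$ normalized and $(x_j,\lambda_j)\in Z$ for all $j$. Then $X$ is a compact subset of $[-1,1]^\nu$, where $\nu\le2N+2(n+p)k\le6N^2$. With $h_t$ denoting the function $h$ of $F_t$, define
$$q_j(t,\xi,u)=\big|\lambda_j^\top(v(x_j)-u(x_j))\big|^2-\kappa^2h_t(x_j,\lambda_j)^2 .$$
These are real polynomials of degree at most $2d+2$.

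Each $(x,\lambda)\in Z$ imposes, through \eqref{tame}, a compact convex constraint on $u$. The real dimension of $\mathcal G$ is at most $2N$. By Helly's theorem, these constraints are inconsistent if and only if some $k$ of them are. Thus
\begin{equation}\label{Jformula}
t\in J\iff\exists\,\xi\in X\ \ \forall\,u\quad
\big(\|u\|\le\kappa\Rightarrow\max_jq_j(t,\xi,u)>0\big).
\end{equation}
Theorem \ref{QE} gives the bound on the number of intervals.

For $\tau>0$, put
$$X_\tau(t)=\{\xi\in X:\max_jq_j(t,\xi,u)\ge\tau\text{ whenever }\|u\|\le\kappa\},$$
and let $J_\tau=\{t:X_\tau(t)\ne\emptyset\}$. Each $X_\tau(t)$ is compact. Since the ball $\|u\|\le\kappa$ is compact, $J_\tau$ increases to $J$ as $\tau\downarrow0$. It suffices to bound the measure of $J_\tau$ independently of $\tau$.

{\bf Step 2: selection.} For $t\in J_\tau$, let $\xi(t)$ be the lexicographically least point of $X_\tau(t)$. This map is semialgebraic, so it is analytic on an open set $\Omega\subset J_\tau$ with $J_\tau\setminus\Omega$ finite. From now on $g,x_j,\lambda_j$ denote the components of $\xi(t)$. Put
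$$\psi_j(t)=\lambda_j^\top F_t(x_j).$$
Let $\Phi$ be the family consisting of the functions $2+\xi_l(t)$, where $\xi_1,\ldots,\xi_\nu$ are the real coordinates of $\xi$, and of the real and imaginary parts of all the $\psi_j$. It has at most $\nu+2k$ members.

Each $\varphi\in\Phi$ has the form $\varphi(t)=f(t,\xi(t))$ for a polynomial $f$ of degree at most $d+2$. Its graph is defined by
$$\exists\,\xi\ \Big[y=f(t,\xi),\quad \xi\in X_\tau(t),\quad
\forall\,\xi'\ \big(\xi'\notin X_\tau(t)\text{ or }\xi\le_{\rm lex}\xi'\big)\Big].$$
In prenex form the quantifiers are $\exists\,\xi\ \forall(u,\xi')\ \exists\,u'$. The blocks have sizes $O(N^2)$, $O(N^2)$ and $O(N)$, and the formula involves $O(N^2)$ polynomials of degree $O(N)$. By Theorem \ref{QE}, the graph lies on an algebraic curve of degree $D\le\exp(cN^6)$.

{\bf Step 3: differentiation.} Put $\Lambda=\kappa/(9N)$. We claim that, for every $t\in\Omega$, some $\varphi\in\Phi$ satisfies $|\dot\varphi(t)|>\Lambda|\varphi(t)|$.

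Suppose that this fails at $t$. Then
$$\|\dot\xi\|\le3\Lambda\sqrt\nu\le8N\Lambda,\qquad
|\dot\psi_j|\le\Lambda|\psi_j|\le\Lambda\,h_t(x_j,\lambda_j).$$
On the other hand, the chain rule gives
$$\dot\psi_j=\dot\lambda_j^\top F_t(x_j)+\lambda_j^\top F_t'(x_j)\dot x_j
+\lambda_j^\top\big(v(x_j)+\dot g(x_j)\big),$$
where $\dot g\in\mathcal G$ is obtained by differentiating the coefficients of $g$. By the Cauchy--Schwarz inequality, the sum of the first two terms has modulus at most $\|\dot\xi\|\,h_t(x_j,\lambda_j)$. Hence $u=-\dot g$ satisfies $\|u\|\le\kappa$ and
$$\big|\lambda_j^\top(v(x_j)-u(x_j))\big|\le(1+8N)\Lambda\,h_t(x_j,\lambda_j)
\le\kappa\,h_t(x_j,\lambda_j)$$
for all $j$. So all the $q_j$ are nonpositive at $u$, which contradicts $\xi(t)\in X_\tau(t)$. The claim follows.

By Lemma \ref{logder}, the measure of $J_\tau$ is at most $(\nu+2k)cD^3/\Lambda$. This is at most $\exp(cN^6)/\kappa$, as required.
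\qed\end{proof}

\begin{theorem}\label{random}
Suppose that the entries of $\A$ are independent and have densities bounded by $1/\sigma$. Then
$${\rm Prob}\{\A\text{ is not $\kappa$-tame over }\K\}\le\frac{\exp(cN^6)}{\sigma\kappa}.$$
Moreover, the tensors that are not tame lie in a proper algebraic hypersurface.
\end{theorem}

\begin{proof}
There are at most $nN$ monomial maps $v$ of degree $d$. For each of them, choose an entry of $\A$ that multiplies $v$ in \eqref{Ax}, and condition on all the other entries. By Proposition \ref{line}, the condition of Definition \ref{deftame} fails for this $v$ with probability at most $\exp(cN^6)/(\sigma\kappa)$. Summing over $v$ proves the first assertion.

Taking Gaussian entries and letting $\kappa\to\infty$, we see that the tensors that are not tame form a null set. This set is semialgebraic, so it lies in a hypersurface.
\qed\end{proof}

\begin{remark}
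Polynomially many random bits are enough. Suppose that the entries are independent, each uniform on $M$ points with spacing $\sigma/M$. Using also the bound on the number of intervals in Proposition \ref{line}, the same proof bounds the failure probability by $\exp(cN^6)\big(1/(\sigma\kappa)+1/M\big)$.
\end{remark}

\section{Error bounds for \eqref{GTE}}\label{Err}

The arguments of this section are deterministic. We first locate the points at which both the residual and $s(x)$ are small.

\begin{theorem}\label{except}
Let $\A$ be $\kappa$-tame over $\K$, and let $g\in\mathcal G$ be normalized. Then the closed unit ball of $\K^n$ contains a nonempty set $E$ of at most $N$ points such that
\begin{equation}\label{Ebound}
\dist(x,E)\le6N^5\kappa\,\big(\|F(x)\|+s(x)\big)^{1/N}\qquad\text{whenever }\|x\|\le1.
\end{equation}
For every $g\in\mathcal G$, normalized or not, there are at most $N$ singular solutions.
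\end{theorem}

\begin{proof}
For $l\in[n]$, define a linear map $T_l:\mathcal G\to\mathcal G$ on the monomial basis as follows. If $|\alpha|\le d-2$, let $T_l(x^\alpha e_i)=x_lx^\alpha e_i$. If $|\alpha|=d-1$, let $T_l(x^\alpha e_i)$ be a map $u$ that satisfies \eqref{tame} for $v=x_lx^\alpha e_i$. Thus $T_l$ is an $N\times N$ matrix whose columns have norm at most $\kappa$.

For $(x,\lambda)\in Z$, let $w$ be the row vector with entries $\lambda_ix^\alpha$, $|\alpha|\le d-1$. Then $wu=\lambda^\top u(x)$ for $u\in\mathcal G$, and $\|w\|\ge\|\lambda\|=1$. By \eqref{tame}, every entry of $w(T_l-x_lI)$ has modulus at most $\kappa h(x,\lambda)$.

Put $\Theta=N^2\kappa$. For $a\in[-1,1]^n$, the matrix $T_a=\sum_la_lT_l$ satisfies
$$\|T_a-(a^\top x)I\|\le2\Theta,\qquad
\|w(T_a-(a^\top x)I)\|\le\Theta\,h(x,\lambda).$$
Multiplying the singular values, we obtain
$$|\det(T_a-(a^\top x)I)|\le(2\Theta)^Nh(x,\lambda).$$
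Now minimize over $\lambda$ and write $\rho(x)=\|F(x)\|+s(x)$. Factoring the characteristic polynomial over $\CC$ gives
\begin{equation}\label{spec}
\dist\big(a^\top x,{\rm spec}(T_a)\big)\le2\Theta\rho(x)^{1/N}\qquad(\|x\|\le1).
\end{equation}

Fix $\tau>0$, and put $\varrho(x)=2N^3\Theta\rho(x)^{1/N}+\tau$. We claim that any $N+1$ distinct points $y_0,\ldots,y_N$ of the unit ball include two with
\begin{equation}\label{pair}
\|y_i-y_j\|\le\varrho(y_i)+\varrho(y_j).
\end{equation}
Let $a$ be uniform in $[-1,1]^n$. For $y\ne{\bm 0}$, condition on all coordinates of $a$ except one at which $|y_l|$ is largest. This shows that $|a^\top y|\le N^{-3}\|y\|$ has probability at most $\sqrt n\,N^{-3}$. There are at most $N^2$ pairs, and $\sqrt n<N$. So some $a$ satisfies
$$|a^\top(y_i-y_j)|\ge N^{-3}\|y_i-y_j\|\qquad\text{for all }i,j.$$
Assign to each $y_i$ an eigenvalue of $T_a$ nearest to $a^\top y_i$. Two points receive the same eigenvalue, and \eqref{spec} then gives \eqref{pair}.

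We now choose points greedily. Let $S_0$ be the closed unit ball. If $S_{j-1}\ne\emptyset$, choose $y_j\in S_{j-1}$ with $\varrho(y_j)\le2\inf_{S_{j-1}}\varrho$, and put
$$S_j=\{x\in S_{j-1}:\|x-y_j\|>3\varrho(x)\}.$$
For $i<j$ we have $\|y_j-y_i\|>3\varrho(y_j)\ge\varrho(y_i)+\varrho(y_j)$. By the claim, the process stops after at most $N$ choices. Every $x$ in the ball is then within $3\varrho(x)$ of a chosen point. Repeat points if necessary to obtain an $N$-tuple, and let $\tau\to0$ along a sequence for which these tuples converge. The limit gives a set $E$ satisfying \eqref{Ebound}.

Finally, suppose that some $g$ has $N+1$ singular solutions. After the scaling \eqref{scale}, $g$ is normalized and these solutions lie in the unit ball. By \eqref{Ebound} they all belong to $E$, which is impossible.
\qed\end{proof}

To pass from \eqref{Ebound} to an error bound, we use a penalization argument of Ekeland type in a spherical shell that avoids $E$. Gradients are taken with respect to the real coordinates.

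\begin{lemma}\label{descent}
Let $r:\K^n\to[0,\infty)$ be continuous, and differentiable where it is positive. Let $C\ge1$, and let $E$ be a nonempty set of at most $q$ points such that
\begin{equation}\label{hyp}
\dist(y,E)\le C\big(r(y)+\|\nabla r(y)\|\big)^{1/N}
\quad\text{whenever }\|y\|\le1,\ r(y)>0.
\end{equation}
Suppose that $\|x\|\le1/2$, $0<\eta\le1/2$ and
$$r(x)\le\Big(\frac{\eta}{17(q+1)C}\Big)^{N+1}.$$
Then the open ball of radius $\eta$ about $x$ contains a zero of $r$, or else it contains both a point of $E$ and a local minimizer of $r$.
\end{lemma}

\begin{proof}
Assume that this ball contains no zero of $r$. Put $\omega=\eta/(q+1)$ and $\beta=(\omega/(4C))^N$, so that $r(x)\le\beta\omega/17$. One of the $q+1$ shells
$$\{y:j\omega<\|y-x\|<(j+1)\omega\},\qquad j=0,\ldots,q,$$
misses $E$. For this $j$, let $y$ minimize $r$ on the closed ball of radius $(j+\frac12)\omega$ about $x$.

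Suppose that $y$ lies on the boundary. The closed ball $B$ of radius $\omega/4$ about $y$ then has distance at least $\omega/4$ from $E$. By \eqref{hyp}, $r+\|\nabla r\|\ge\beta$ on $B$. Let $z$ minimize $r(\cdot)+(\beta/4)\|\cdot-y\|$ on $B$. Comparison with $y$ yields
$$r(z)\le r(x)\le\beta/2,\qquad\|z-y\|\le4r(x)/\beta<\omega/4.$$
Thus $z$ is interior to $B$, and minimality gives $\|\nabla r(z)\|\le\beta/4$. So $r(z)+\|\nabla r(z)\|<\beta$, a contradiction.

Therefore $y$ is a local minimizer of $r$, and $\nabla r(y)={\bm 0}$. By \eqref{hyp}, $\dist(y,E)\le Cr(x)^{1/N}\le\omega/17$. Hence $\dist(x,E)<(j+1)\omega\le\eta$.
\qed\end{proof}

\begin{theorem}\label{uniform}
Let $\A$ be $\kappa$-tame over $\K$, let $g$ be normalized, and let $E$ be as in Theorem \ref{except}. Suppose that $\|x\|\le1/2$, $0<\eta\le1/2$ and
$$\|F(x)\|\le\Big(\frac{\eta}{160N^6\kappa}\Big)^{N+1}.$$
Then $\dist(x,\SOL\cup E)<\eta$. If $F:\K^n\to\K^p$ is an open map, then $\dist(x,\SOL)<\eta$. For $p=n$, the map $F$ is open whenever $\K=\CC$ or $F$ is injective.
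\end{theorem}

\begin{proof}
Take $r=\|F\|$. Where $r(y)>0$, the derivative of $r$ in a direction $z$ is ${\rm Re}\,(\lambda^\top F'(y)z)$, with $\lambda=\overline{F(y)}/r(y)$. Hence $\|\nabla r(y)\|\ge s(y)$. By \eqref{Ebound}, Lemma \ref{descent} applies with $q=N$ and $C=6N^5\kappa$, and $17(N+1)C\le160N^6\kappa$. This proves the first assertion. If $F$ is open, every local minimizer of $r$ is a zero, which proves the second.

Let $p=n$. An injective $F$ is open by invariance of domain. If $\K=\CC$, a fiber of positive dimension would give infinitely many singular solutions of a system with leading tensor $\A$, contrary to Theorem \ref{except}. So $F$ has finite fibers, and a holomorphic map $\CC^n\to\CC^n$ with finite fibers is open.
\qed\end{proof}

\noindent{\it Proof of Theorem \ref{main}.}
Apply Theorem \ref{random} to both fields, with $\kappa=2\exp(cN^6)/(\sigma\delta)$. With probability at least $1-\delta$, the tensor $\A$ is $\kappa$-tame over $\R$ and over $\CC$. Theorems \ref{except} and \ref{uniform} give (i)--(iii) for every $L\ge160N^6\kappa$. \qed

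\medskip
The exceptional set cannot be omitted from the uniform statement over $\R$.

\begin{exam}\label{ghost}
Let $m\ge4$ and $p=n$. Take any $\A$, and let $g(x)=(x_1^2+\theta,x_2,\ldots,x_n)^\top$ with $0<\theta\le1$. A real solution near the origin would satisfy $x_i=O(\|x\|^3)$ for $i\ge2$, and then $F_1(x)\ge\theta$. So a ball about the origin, of radius independent of $\theta$, contains no real solution. However, $\|F({\bm 0})\|=\theta$ is arbitrarily small.
\end{exam}

If the constants are allowed to depend on $g$, then $E$ disappears.

\begin{corollary}\label{local}
Let $\K=\R$, let $\A$ be tame, and let $g\in\mathcal G$ be arbitrary. For each $\bar x\in\SOL$ there is $C_0>0$ such that, for all $x$ near $\bar x$,
\begin{align}
\dist(x,\SOL)&\le C_0\|F(x)\|^{\frac1{N+1}},\label{loc}\\
\|F(x)\|^{2-\frac1{N+1}}&\le C_0\|F'(x)^\top F(x)\|.\label{grad}
\end{align}
If, in addition, $p=n$ and $\A$ is a ${\rm Z}^+$-tensor, then there is $C_1>0$ such that
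\begin{equation}\label{glob}
\dist(x,\SOL)\le C_1\Big(\|F(x)\|^{\frac1{N+1}}+\|F(x)\|^{\frac1{m-1}}\Big)\qquad\forall\,x\in\R^n.
\end{equation}
\end{corollary}

\begin{proof}
By \eqref{scale}, we may assume that $g$ is normalized and $\|\bar x\|<1/2$. We may also assume $F(x)\ne{\bm 0}$. Apply Theorem \ref{uniform} with $\eta=160N^6\kappa\|F(x)\|^{1/(N+1)}$, which tends to zero as $x\to\bar x$. Since $E$ is finite, for $x$ near $\bar x$ the only point of $E$ that can lie within distance $\eta$ of $x$ is $\bar x$ itself. This proves \eqref{loc}.

Put $r=\|F\|$. The Bochnak--{\L}ojasiewicz inequality \cite{BL71} states that $|f(x)|=O(\|x-\bar x\|\,\|\nabla f(x)\|)$ near a zero $\bar x$ of a real analytic function $f$. With $f=r^2$, it gives
$$r(x)=O\big(\|x-\bar x\|\,\|\nabla r(x)\|\big).$$
Near $\bar x$ we have $\|x-\bar x\|\le\dist(x,E)$, so \eqref{Ebound} yields $\|x-\bar x\|=O(\|\nabla r(x)\|^{1/N})$. Hence $r=O(\|\nabla r\|^{1+1/N})$. Since $F'^\top F=r\nabla r$, this is \eqref{grad}.

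If $\A$ is a ${\rm Z}^+$-tensor, then $\SOL$ is nonempty and compact by \cite[Section 3]{YLLH}. Also, $\|F(x)\|/\|x\|^d$ is bounded away from zero for large $x$. This gives \eqref{glob} outside a large ball. Inside the ball, it follows from \eqref{loc} by compactness.
\qed\end{proof}

\begin{corollary}\label{ineq}
For all $\A$ outside a proper algebraic hypersurface, the following holds for every real $g\in\mathcal G$ and every $I_0\subset[p]$. Let
$$S=\{x\in\R^n:F_i(x)=0\ (i\in I_0),\ F_i(x)\le0\ (i\notin I_0)\},$$
and define $r\ge0$ by $r(x)^2=\sum_{i\in I_0}F_i(x)^2+\sum_{i\notin I_0}\max\{F_i(x),0\}^2$. Then $\dist(x,S)=O(r(x)^{1/(N+1)})$ near each point of $S$.
\end{corollary}

\begin{proof}
By Theorem \ref{random}, outside a hypersurface the subtensors of $\A$ with rows in $I$ are tame for all nonempty $I\subset[p]$. Scale as before, and let $E$ be the union of the exceptional sets of the subsystems $F_I$.

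If $r(y)>0$, let $I=I_0\cup\{i:F_i(y)>0\}$. Then $r(y)=\|F_I(y)\|$ and $\nabla r(y)=F_I'(y)^\top F_I(y)/r(y)$. The subsystem has at most $N$ lower-order coefficients, so its inequality \eqref{Ebound} gives \eqref{hyp} when $r(y)+\|\nabla r(y)\|\le1$. Otherwise \eqref{hyp} is trivial for $C\ge2$. Now apply Lemma \ref{descent} and argue as for \eqref{loc}.
\qed\end{proof}

\begin{remark}
For a tame square tensor and any $g$, the Jacobian is nonsingular at all but at most $N$ of the solutions, of which there may be $(m-1)^n$. At these nonsingular solutions, the Lipschitz error bound assumed in the local analysis of Levenberg--Marquardt methods \cite{YF01,YLLH} holds automatically. At the others, \eqref{loc} and \eqref{grad} take its place.

The case $p=1$ covers gradient systems, whose leading tensors are symmetric. Let $f$ be any real polynomial of degree $d$ whose leading form is generic. Applying \eqref{grad} to $f-f(\bar x)$ shows that $f$ satisfies the {\L}ojasiewicz gradient inequality at every $\bar x$ with exponent
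$$1-\frac1{\binom{n+d-1}{d-1}+1}.$$
For comparison, the exponent in \cite{DK05} for arbitrary polynomials is $1-1/(d(3d-3)^{n-1})$.
\end{remark}

\section{Sharpness}\label{Sharp}

We now show that the exponent and the number of exceptional points have the correct order. For $m\ge4$, the lower bounds hold for every leading tensor.

\begin{theorem}\label{lower}
Let $\K=\R$ and $p=n\ge d$. Put $\ell=\lfloor n/d\rfloor+1$ and $Q=\ell^d>(n/d)^d$. The following statements hold for every $\A$ if $m\ge4$, and for all $\A$ in a nonempty open set if $m=3$.
\begin{itemize}
\item[{\rm(i)}] For some $g\in\mathcal G$, the system \eqref{GTE} has an isolated solution near which $\dist(x,\SOL)=O(\|F(x)\|^\theta)$ fails for every $\theta>1/Q$.
\item[{\rm(ii)}] For some $g\in\mathcal G$, the system \eqref{GTE} has at least $\lfloor Q/2\rfloor$ singular real solutions.
\end{itemize}
\end{theorem}

\begin{proof}
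We construct a quadratic system with a zero of multiplicity $Q$, and then show that lower-order terms can restore this multiplicity after any small perturbation of degree $d$.

Index $d(\ell-1)\le n$ of the variables by the set
$$W=\{i\ell^j:1\le i\le\ell-1,\ 0\le j\le d-1\}.$$
For $w=i\ell^j\in W$, put $w^+=w+\ell^j$. The map $w\mapsto w^+$ is a bijection from $W$ onto $(W\setminus\{1\})\cup\{Q\}$. With the convention $x_Q=0$, define
$$G_{w^+}(x)=x_wx_{\ell^j}-x_{w^+}\qquad(w=i\ell^j\in W).$$
For each remaining variable $y$, add the component $-y$. This defines a map $G:\R^n\to\R^n$ of degree two.

Let $H$ be a polynomial map of degree at most $d$ with small coefficients. Consider all components of $G+H$ except the one indexed by $Q$. At the origin and at $H=0$, their Jacobian with respect to the variables other than $x_1$ is $-I$. Near the origin, their common zeros therefore form an analytic curve $x=\gamma(t,H)$, parametrized by $t=x_1$. Put
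$$\varphi(t,H)=(G+H)_Q(\gamma(t,H)).$$
For $H=0$ we have $\gamma_w=t^w$ and $\varphi=t^Q$.

Put $U=\ell^{d-1}$, and let $0\le j<U$. The expansion of $j$ in base $\ell$ gives a monomial $\mu_j$ of degree at most $d-1$, in the variables $x_w$ with $w<U$, such that $\mu_j(\gamma(t,0))=t^j$. For $1\le i\le\ell$, let $H$ consist of the single term $\varepsilon\mu_j$ in the component $iU$. Solving the equations in increasing order of their indices, we find
$$\varphi(t,H)=\begin{cases}(t^U+\varepsilon t^j)^\ell,&i=1,\\
t^Q+\varepsilon t^{Q-iU+j},&2\le i\le\ell.\end{cases}$$
In each case, the derivative at $\varepsilon=0$ is a nonzero multiple of $t^{Q-iU+j}$. These exponents run through $0,1,\ldots,Q-1$.

Now write $H=\mathcal Bx^d+u$ with $u\in\mathcal G$. For small real nodes $t_1,\ldots,t_Q$, not necessarily distinct, consider the divided differences of $\varphi(\cdot,H)$:
$$\Delta(\mathcal B,u,t_1,\ldots,t_Q)=\big(\varphi[t_1],\varphi[t_1,t_2],\ldots,\varphi[t_1,\ldots,t_Q]\big).$$
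The map $\Delta$ is smooth and vanishes at the origin. When all nodes are zero, it lists the Taylor coefficients of $\varphi$ of orders $0,\ldots,Q-1$. So its derivative with respect to $u$ at the origin is surjective. By the implicit function theorem, for all sufficiently small $\mathcal B$ and nodes there is a small $u$ with $\Delta=0$. Then $\varphi$ vanishes at the nodes, with the corresponding multiplicities.

Take all nodes equal to zero. Then $\varphi(t,H)=at^Q+O(t^{Q+1})$ with $a$ close to $1$. Hence $\gamma(0,H)$ is an isolated zero of $G+H$. For small $t$, the point $\gamma(t,H)$ has distance at least $|t|$ from the zero set, and its residual is $O(|t|^Q)$. This proves (i) for $G+H$.

Next take $\lfloor Q/2\rfloor$ distinct nodes, each repeated twice, and one more node if $Q$ is odd. At a repeated node, $G+H$ vanishes at $\gamma$ and its Jacobian annihilates $\dot\gamma\ne{\bm 0}$. This proves (ii) for $G+H$.

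If $d=2$, the leading tensors of the systems $G+H$ fill an open set. If $d\ge3$, then $G\in\mathcal G$. Given any $\A$, take $\mathcal B=\varepsilon\A$ with $\varepsilon>0$ small. The system $F=(G+H)/\varepsilon$ has leading tensor $\A$ and the required property.
\qed\end{proof}

\section{Conclusion}\label{Concl}

For GTEs, a condition on the leading tensor alone controls the accuracy of approximate solutions for all lower-order terms. The condition holds generically, and after a small random perturbation it holds with a singly exponential constant with high probability. A residual test with polynomially many digits then locates a complex solution. It also locates a real one, except near at most $N$ points. For fixed $m\ge4$ and generic $\A$, the best H\"older exponent valid for all lower-order terms is of order $n^{-(m-1)}$.

These results say how small a residual must be; they do not provide a method for reaching it. The factor $\exp(cN^6)$ comes from general quantifier elimination and is too large for practical use. We do not know its true size, nor whether the lower bound of Theorem \ref{lower} holds for almost every real tensor of order three.

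\end{document}
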